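\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\IFE}{\boldsymbol{i}_{\mathrm{IFE}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Sharp Condition for Threshold Behavior\\ in Networks with Active Cyber Defenders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spread of malware when some devices are active defenders, which clean
their infected contacts as long as they are uninfected themselves. For one
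well-mixed population, Paarporn and Xu proved that the resulting A-SIS dynamics obey
a threshold law: the malware dies out at or below a threshold, and approaches a
unique endemic state above it. We determine exactly when this law extends to all
networks of populations. Let $\beta$ and $\beta_a$ be the infection and cleaning
rates, let each population recover at rate at least $\alpha$ per unit of contact,
and let its fraction of active defenders lie in $[x_-,x_+]$. The law holds, with a
spectral threshold, on every such strongly connected network if and only if
\[
\big(\sqrt{\alpha+\beta_a x_+}-\sqrt{\beta}\big)
\big(\sqrt{\beta}-\sqrt{\alpha+\beta_a x_-}\big)\le\alpha .
\]
Whenever this inequality fails, we construct directed networks, on either side of the
threshold, with exponentially many stable endemic equilibria. When it holds, finding
the cheapest placement of defenders that eradicates the malware is a convex program
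for any convex cost. For the class of all connected undirected simple graphs, with a
common recovery rate and no degree bound, the exact condition is
$\beta\notin(\beta_a x_-,\beta_a x_+)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Malware moves from one device to the next along the links of a network, whereas a
conventional anti-malware tool helps only the device that runs it. \emph{Active cyber
defense} gives the defender the use of those links as well, by allowing a secure
device to clean a compromised neighbor \cite{xu2015,lu2013,zheng2015}. This capability
has a weakness of its own. An active defender stops working once it is infected, so
an outbreak erodes the defense that is supposed to contain it. A network that repels
every small outbreak might therefore fail to recover from a large one.

Paarporn and Xu \cite{px} showed that this does not happen in a well-mixed
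population. In their Active Susceptible-Infected-Susceptible (A-SIS) model, the sign
of one eigenvalue decides between eradication and a unique endemic state, whatever
the size of the outbreak. Their model has no network structure. In a network, however,
an operator may install many defenders in one place and none in another. This paper
asks when the threshold law survives such choices.

Earlier network models of active defense \cite{xu2015,zheng2015} give all nodes the
same attack and defense functions, and show that nonlinear choices of these functions
produce multiple attractors and more complicated behavior. For preventive and reactive
defenses, global stability on general networks is well understood, from the theorem of
Lajmanovich and Yorke \cite{ly} to the general frameworks of
\cite{zheng2018,lin2019,han}. Nonlinear rates are treated in \cite{doshi} under
concavity and convexity assumptions. The standard tools in this area are monotonicity
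and concavity or subhomogeneity \cite{smith1986,smith1995}. They apply directly to
A-SIS networks in which cleaning is slower than infection. Subhomogeneity can be lost
once some population cleans faster than it infects, and that is the regime of main
interest here.

In the epidemic literature, hysteresis has been found when recovery depends on
resources supplied by healthy neighbors \cite{chen}, and under other kinds of feedback
\cite{ab}. We are not aware of an earlier criterion that separates threshold behavior
from multistability in A-SIS networks. Our counterexamples use two known ideas. One is
the second-order test for a backward bifurcation \cite{vdd}. The other is the weak
coupling of bistable patches, which Knipl and R\"ost \cite{kr} used to produce many
endemic equilibria.

\medskip
\noindent\textbf{Contributions:} We extend the main theorem of \cite{px} from one
population to strongly connected, weighted, directed networks with unequal recovery
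rates and unequal fractions of defenders. We give an explicit inequality on the rates
that is necessary and sufficient for the extension to hold on all networks with
given parameter bounds (Theorem~\ref{thm:main}). The inequality is automatic when
all populations have the same fraction of defenders, so the theorem of \cite{px} is a
special case. Sufficiency comes from a fractional-linear change of variables that
restores subhomogeneity. Necessity comes from a directed ``ladder'' network, which is
bistable however slightly the inequality is violated. We then express the problem of
eradication at least cost as a convex program (Section~\ref{sec:invest}), and find the
exact condition for undirected simple graphs of unrestricted degree
(Section~\ref{sec:undirected}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The networked A-SIS contagion model}

We recall the single-population model and then place it on a network.

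\subsection{The well-mixed A-SIS model}

A fraction $x_a$ of the devices are active defenders, and the rest are reactive.
Malware is transmitted at rate $\beta>0$ per contact, an uninfected active defender
cleans an infected contact at rate $\beta_a>0$, and every infected device recovers on
its own at rate $\alpha>0$. The infected active and reactive fractions
$i_a\in[0,x_a]$ and $i_r\in[0,1-x_a]$ obey
\begin{equation}\label{eq:mixed}
\begin{aligned}
\dot i_a&=\beta(x_a-i_a)(i_a+i_r)-\beta_a(x_a-i_a)i_a-\alpha i_a,\\
\dot i_r&=\beta(1-x_a-i_r)(i_a+i_r)-\beta_a(x_a-i_a)i_r-\alpha i_r .
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{px}}]\label{thm:px}
Let $\lambda=\beta-\beta_ax_a-\alpha$. All solutions of \eqref{eq:mixed} converge to
$(0,0)$ if and only if $\lambda\le0$. If $\lambda>0$, all nonzero solutions converge
to $\frac{\lambda}{\lambda+\alpha}(x_a,1-x_a)$.
\end{theorem}

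\subsection{A-SIS dynamics on a network}

Consider $n\ge1$ populations. Let $w_{kj}\ge0$ be the rate at which a device of
population $k$ is contacted by population $j$. We assume that $W=(w_{kj})$ is
irreducible and that $d_k\triangleq\sum_jw_{kj}>0$. Population $k$ has recovery rate
$\alpha_k>0$ and a fraction $x_k\in[0,1]$ of active defenders. We call the data
$(W,(\alpha_k),(x_k))$ a \emph{network}. When each $x_k$ is $0$ or $1$, a population
may also be read as a single device in the usual mean-field description.

The state $\bi=(i_{a,k},i_{r,k})_{k=1}^n$ lies in
$\Gamma\triangleq\prod_k[0,x_k]\times[0,1-x_k]$ and evolves by
\begin{equation}\label{eq:net}
\begin{aligned}
\dot i_{a,k}&=(x_k-i_{a,k})A_k-i_{a,k}C_k,\\
\dot i_{r,k}&=(1-x_k-i_{r,k})A_k-i_{r,k}C_k,
\end{aligned}\tag{NA-SIS}
\end{equation}
where the attack and cleaning rates felt by population $k$ are
\[
A_k\triangleq\beta\sum_jw_{kj}(i_{a,j}+i_{r,j}),\qquad
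C_k\triangleq\alpha_k+\beta_a\sum_jw_{kj}(x_j-i_{a,j}).
\]
For $n=1$ and $w_{11}=1$ this is \eqref{eq:mixed}. The \emph{infection-free
equilibrium} (IFE) is $\IFE=0$, and any other equilibrium in $\Gamma$ is
\emph{endemic}. Write $s(M)$ for the largest real part of an eigenvalue of a matrix
$M$. The threshold quantity is
\begin{equation}\label{eq:lambda}
\lambda\triangleq s(J),\qquad
J\triangleq\beta W-\diag\Big(\alpha_k+\beta_a\sum_jw_{kj}x_j\Big).
\end{equation}

\begin{definition}
For $\alpha>0$ and $0\le x_-\le x_+\le1$, the class $\Net(\alpha,x_-,x_+)$ consists
of the networks, of any size, with $\alpha_k\ge\alpha d_k$ and $x_k\in[x_-,x_+]$ for
all $k$. Such a network is \emph{normalized} if $d_k=1$, $\alpha_k=\alpha$ and
$x_k\in\{x_-,x_+\}$ for all $k$.
\end{definition}

Every network belongs to such a class: take $\alpha=\min_k\alpha_k/d_k$,
$x_-=\min_kx_k$ and $x_+=\max_kx_k$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
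\section{Stability analysis of networked A-SIS dynamics}\label{sec:stability}

\begin{definition}
An equilibrium is \emph{globally asymptotically stable} (GAS) if it is Lyapunov
stable in $\Gamma$ and attracts every solution that starts in
$\Gamma\setminus\{\IFE\}$.
\end{definition}

The main result is the following.

\begin{theorem}\label{thm:main}
Fix $\beta,\beta_a,\alpha>0$ and $0\le x_-\le x_+\le1$. Suppose that
\begin{equation}\label{eq:star}
\big(\sqrt{\alpha+\beta_a x_+}-\sqrt{\beta}\big)
\big(\sqrt{\beta}-\sqrt{\alpha+\beta_a x_-}\big)\le\alpha .\tag{$\star$}
\end{equation}
Then the following hold for every network in $\Net(\alpha,x_-,x_+)$.
\begin{enumerate}
\item The IFE is GAS if and only if $\lambda\le0$. It is locally exponentially stable
if $\lambda<0$.
\item If $\lambda>0$, there is exactly one endemic equilibrium. It is GAS and locally
exponentially stable, and it has the form $(x_kp_k^*,(1-x_k)p_k^*)_k$ with
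$p^*\in(0,1)^n$.
\end{enumerate}
Suppose instead that \eqref{eq:star} fails. Then there is an integer $n_0$, depending
only on the five fixed parameters, such that for every $m\ge1$ the class
$\Net(\alpha,x_-,x_+)$ contains
\begin{enumerate}\setcounter{enumi}{2}
\item a normalized network with $n_0m$ populations, $\lambda<0$, and at least $2^m-1$
locally exponentially stable endemic equilibria;
\item a normalized network with $n_0m+1$ populations, $\lambda>0$, and at least $2^m$
locally exponentially stable endemic equilibria.
\end{enumerate}
\end{theorem}

Thus each of parts 1 and 2 holds throughout the class if and only if \eqref{eq:star}
holds. An individual network may still obey the threshold law when \eqref{eq:star}
fails.

If $x_-=x_+=x_a$, the left side of \eqref{eq:star} is nonpositive, so parts 1 and 2
hold for all rates. On a normalized network we then have
$\lambda=\beta-\beta_ax_a-\alpha$ and $p_k^*=\lambda/(\lambda+\alpha)$, and $n=1$
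gives Theorem~\ref{thm:px}. If the placement is unrestricted ($x_-=0$, $x_+=1$) and
$\beta>\alpha$, then \eqref{eq:star} reads
\[
\beta_a\le\Big(\sqrt\beta+\frac{\alpha}{\sqrt\beta-\sqrt\alpha}\Big)^2-\alpha .
\]
For example, when $\beta=4\alpha$ the exact limit is $\beta_a=2\beta$.

\subsection{Reduction to one variable per population}

Inequalities between vectors are entrywise, $u\ll v$ means $u_k<v_k$ for all $k$, and
$\one$ is the all-ones vector. A matrix is \emph{Metzler} if its off-diagonal entries
are nonnegative, and a vector field is \emph{cooperative} if its Jacobian is Metzler.
We use two standard facts.

\begin{fact}[Perron--Frobenius \cite{bp}]\label{fact:pf}
If $M$ is irreducible and Metzler, then $s(M)$ is an eigenvalue of $M$ with left and
right eigenvectors $\gg0$. Consequently $s(M)\ge\max_kM_{kk}$. Also, if $v\gg0$, then
$Mv\ll0$, $Mv\le0$ and $Mv\gg0$ imply $s(M)<0$, $s(M)\le0$ and $s(M)>0$, respectively.
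\end{fact}

\begin{fact}[{\cite[Chapter 3]{smith1995}}]\label{fact:mono}
Let $G$ be a smooth vector field that is cooperative on a compact forward-invariant
box. Then its flow on the box preserves the order $\le$. If $G(z)\ge0$ (respectively
$G(z)\le0$), the solution from $z$ is nondecreasing (respectively nonincreasing) and
converges to an equilibrium.
\end{fact}

Dividing $\beta,\beta_a,\alpha$ and all $\alpha_k$ by $\beta$ rescales time and
preserves \eqref{eq:star}. \emph{We therefore take $\beta=1$ for the rest of this
section.} Put
\[
\gamma_j\triangleq\beta_ax_j,\qquad \rho_j\triangleq\sqrt{\alpha+\gamma_j},\qquad
\delta_k\triangleq\alpha_k-\alpha d_k\ge0,
\]
and define $\gamma_\pm,\rho_\pm$ from $x_\pm$ in the same way. For $p\in[0,1]^n$ let
$\iota(p)\triangleq(x_kp_k,(1-x_k)p_k)_k\in\Gamma$. The \emph{reduced system} is
\begin{equation}\label{eq:reduced}
\dot p=F(p)\triangleq Jp+Q(p),\qquad
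Q_k(p)\triangleq p_k\sum_jw_{kj}(\gamma_j-1)p_j .
\end{equation}
Equivalently,
\begin{equation}\label{eq:edges}
F_k(p)=\sum_jw_{kj}f_{kj}-\delta_kp_k,\qquad
f_{kj}\triangleq p_j-\rho_j^2p_k+(\gamma_j-1)p_kp_j .
\end{equation}
For $j\ne k$ we have $\partial F_k/\partial p_j=w_{kj}(1-p_k+\gamma_jp_k)$. So $F$ is
cooperative on $[0,1]^n$, and $DF(p)$ is irreducible for $p\in[0,1)^n$.

\begin{lemma}\label{lem:reduce}
For every network the following hold.
\begin{enumerate}
\item[(a)] System \eqref{eq:net} is cooperative on $\Gamma$. The boxes $\Gamma$ and
$[0,1]^n$ are forward invariant, and $\iota$ maps solutions of \eqref{eq:reduced} to
solutions of \eqref{eq:net}.
\item[(b)] If $\bi(0)\ne0$, then $\bi(1)\ge\iota(p)$ for some $p\gg0$.
\item[(c)] The equilibria of \eqref{eq:net} are the points $\iota(p)$ with $F(p)=0$.
For these, either $p=0$ or $p\in(0,1)^n$. If also $s(DF(p))<0$, then $\iota(p)$ is
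locally exponentially stable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rate $A_k$ is nondecreasing and $C_k$ is nonincreasing in $\bi$, which gives
cooperativity. Both vector fields point weakly inward on each face of their boxes. The
last claim follows by substitution.

(b) A coordinate $z$ of population $k$, in a compartment of size $c\in\{x_k,1-x_k\}$,
satisfies $\dot z=cA_k-(A_k+C_k)z$. Hence positive coordinates stay positive. If
$i_{a,j}+i_{r,j}>0$ for all $t>0$ and $w_{kj}>0$, then $A_k>0$ for all $t>0$, and so
$z>0$ for all $t>0$ whenever $c>0$. By irreducibility this reaches every population.

(c) Use the coordinates $p_k=i_{a,k}+i_{r,k}$ and $e_k=(1-x_k)i_{a,k}-x_ki_{r,k}$. The
image of $\iota$ is the set $\{e=0\}$, and $\dot e_k=-(A_k+C_k)e_k$ with $A_k+C_k>0$.
So every equilibrium has $e=0$. There the Jacobian is block triangular, with diagonal
blocks $DF(p)$ and $-\diag(A_k+C_k)$, which gives the stability claim. A nonzero
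equilibrium has $p\gg0$ by (b), and $p\ll\one$ because $F_k(p)\le-\alpha_k$ when
$p_k=1$.
\end{proof}

We also record a bound on equilibria. Define the affine functions
\[
\phi_j(M)\triangleq1-\rho_j^2+(\gamma_j-1)M,
\]
and likewise $\phi_\pm$. They satisfy $\phi_j(1)=-\alpha$. Suppose that $F(p)=0$ and
that $M=\max_jp_j>0$ is attained at $k$. Cooperativity gives
$0=F_k(p)\le F_k(M\one)$, and therefore
\begin{equation}\label{eq:max}
\sum_jw_{kj}\phi_j(M)\ge0 .
\end{equation}

\subsection{A change of variables}

The difficulty is that $Q$ has no fixed sign when some $\gamma_j$ exceed $1$ and
others do not. Set
\[
\mu\triangleq\frac{\rho_++\rho_-}{2},\qquad g\triangleq(\rho_+-1)(1-\rho_-)-\alpha ,
\]
so that \eqref{eq:star} says $g\le0$. Using $\gamma_j=\rho_j^2-\alpha$ and expanding,
we obtain
\begin{equation}\label{eq:identity}
\gamma_j-1=2\mu(\rho_j-1)+g-(\rho_+-\rho_j)(\rho_j-\rho_-).
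\end{equation}
Both directions of Theorem~\ref{thm:main} rest on this identity.

Assume \eqref{eq:star} until the end of Section~\ref{sec:endemic}. By
\eqref{eq:identity},
\begin{align*}
\psi_j&\triangleq2\mu(\rho_j-1)-(\gamma_j-1)=(\rho_+-\rho_j)(\rho_j-\rho_-)-g\ge0,\\
\kappa_j&\triangleq\mu(\rho_j^2-1)-(\gamma_j-1)=\psi_j+\mu(\rho_j-1)^2>0 .
\end{align*}
The last inequality is strict even when $\rho_j=1$, since then $\kappa_j=\alpha$. Let
$\bar M=\min\{1,1/\mu\}$. On $[0,\bar M)^n$ we introduce the coordinates
\begin{equation}\label{eq:y}
y_k=\frac{p_k}{1-\mu p_k},\qquad p_k=\frac{y_k}{1+\mu y_k}.
\end{equation}
They are increasing in $p_k$, and range over $Y=[0,\bar y)^n$ for some
$\bar y\in(0,\infty]$.

\begin{lemma}\label{lem:range}
Every zero of $F$ in $[0,1]^n$ lies in $[0,\bar M)^n$.
\end{lemma}

\begin{proof}
We have $\phi_j(1)=-\alpha<0$ and $\phi_j(1/\mu)=-\kappa_j/\mu<0$. Each $\phi_j$ is
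affine, so it is negative on $[\bar M,1]$. Now apply \eqref{eq:max}.
\end{proof}

\begin{lemma}\label{lem:key}
In the coordinates \eqref{eq:y}, the reduced system is
$\dot y=H(y)\triangleq Jy-R(y)$, where
\begin{equation}\label{eq:R}
R_k(y)=\sum_jw_{kj}\,
\frac{\mu(y_j-\rho_jy_k)^2+\psi_jy_ky_j+\mu\kappa_jy_k^2y_j}{1+\mu y_j}
+\mu\delta_ky_k^2 .
\end{equation}
The field $H$ is cooperative on $Y$. For $y\gg0$ and $\tau>0$,
\begin{equation}\label{eq:subhom}
R(y)\gg0\qquad\text{and}\qquad\frac{d}{d\tau}\,\frac{R(\tau y)}{\tau}\gg0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $dy_k/dp_k=(1+\mu y_k)^2$, we have $H_k(y)=(1+\mu y_k)^2F_k(p)$. In particular
$H$ is cooperative. Substituting \eqref{eq:y} into \eqref{eq:edges} gives
\[
f_{kj}=\frac{y_j-\rho_j^2y_k-\kappa_jy_ky_j}{(1+\mu y_k)(1+\mu y_j)} .
\]
Writing $1+\mu y_k=(1+\mu y_j)-\mu(y_j-y_k)$, we find
\[
(1+\mu y_k)^2f_{kj}=y_j-\rho_j^2y_k-
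\frac{\mu(y_j-y_k)(y_j-\rho_j^2y_k)+\kappa_jy_ky_j+\mu\kappa_jy_k^2y_j}{1+\mu y_j}.
\]
Now use
\[
(y_j-y_k)(y_j-\rho_j^2y_k)=(y_j-\rho_jy_k)^2-(\rho_j-1)^2y_ky_j
\]
and $\kappa_j-\mu(\rho_j-1)^2=\psi_j$. Together with
$(1+\mu y_k)^2\delta_kp_k=\delta_ky_k+\mu\delta_ky_k^2$ and
$(Jy)_k=\sum_jw_{kj}(y_j-\rho_j^2y_k)-\delta_ky_k$, this proves \eqref{eq:R}.

For fixed $y\gg0$, the function $R_k(\tau y)/\tau$ is a nonnegative combination of
\[
\tau,\qquad\frac{\tau}{1+\mu\tau y_j},\qquad\frac{\tau^2}{1+\mu\tau y_j}.
\]
Each of these is positive and has a positive derivative for $\tau>0$. The coefficient
$w_{kj}\mu\kappa_jy_k^2y_j$ of the last is positive for some $j$, because $d_k>0$. This
proves \eqref{eq:subhom}.
\end{proof}

With Lemma~\ref{lem:key} in hand, the next two subsections follow the classical
argument for cooperative subhomogeneous systems \cite{smith1986,smith1995}.

\subsection{Global asymptotic stability of the IFE}

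Let $v\gg0$ satisfy $Jv=\lambda v$, and suppose that $\lambda\le0$. By
Lemmas~\ref{lem:reduce}(c), \ref{lem:range} and~\ref{lem:key}, an endemic equilibrium
would give $y\gg0$ with $Jy=R(y)\gg0$. This forces $\lambda>0$ by
Fact~\ref{fact:pf}. Hence the IFE is the only equilibrium.

Since $F(\one)\ll0$, the solution from $\iota(\one)$ decreases to an equilibrium, which
must be the IFE. The point $\iota(\one)$ is the largest element of $\Gamma$, so every
solution converges to the IFE by Fact~\ref{fact:mono}.

For small $\epsilon>0$ we have $H(\epsilon v)=\epsilon\lambda v-R(\epsilon v)\ll0$. If
$p^\epsilon$ is the point with coordinates $y=\epsilon v$, then
$F(p^\epsilon)\ll0$, so $\{\bi\in\Gamma:\bi\le\iota(p^\epsilon)\}$ is forward
invariant. These sets form a neighborhood base of the IFE in $\Gamma$, which proves
Lyapunov stability. If $\lambda<0$, exponential stability follows from $DF(0)=J$ and
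Lemma~\ref{lem:reduce}(c).

If $\lambda>0$, then $F(\epsilon v)=\epsilon\lambda v+\epsilon^2Q(v)\gg0$ for small
$\epsilon>0$. The solution from $\epsilon v$ increases to a nonzero equilibrium, so the
IFE is not GAS. This proves part 1 of Theorem~\ref{thm:main}.

\subsection{Global stability of the endemic equilibrium}\label{sec:endemic}

Let $\lambda>0$. We have just seen that an endemic equilibrium exists. Suppose that
there are two, with coordinates $y\ne y'$. Both lie in $Y$ and are $\gg0$. After
exchanging them if necessary, $\tau\triangleq\min_jy_j'/y_j<1$. Let $k$ attain the
minimum. Then $y'\ge\tau y$ with equality in coordinate $k$, so cooperativity and
\eqref{eq:subhom} give
\[
0=H_k(y')\ge H_k(\tau y)=\tau\Big((Jy)_k-\frac{R_k(\tau y)}{\tau}\Big)>\tau H_k(y)=0 .
\]
This contradiction shows that the endemic equilibrium $\iota(p^*)$ is unique.

Let $\bi(0)\ne0$. By Lemma~\ref{lem:reduce}(b) we can choose $\epsilon>0$ with
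$\iota(\epsilon v)\le\bi(1)\le\iota(\one)$ and $F(\epsilon v)\gg0$. The solutions from
$\epsilon v$ and from $\one$ converge to equilibria that are at least $\epsilon v$, and
hence both converge to $p^*$. Therefore $\bi(t)\to\iota(p^*)$.

Finally, let $y^*$ correspond to $p^*$. Differentiating
$H(\tau y^*)=\tau\big(Jy^*-R(\tau y^*)/\tau\big)$ at $\tau=1$ and using $H(y^*)=0$, we
get
\[
DH(y^*)\,y^*=-\frac{d}{d\tau}\,\frac{R(\tau y^*)}{\tau}\Big|_{\tau=1}\ll0 .
\]
The matrix $DH(y^*)$ is conjugate to $DF(p^*)$ by a positive diagonal matrix, so it is
irreducible and Metzler. Fact~\ref{fact:pf} gives $s(DF(p^*))<0$, and
Lemma~\ref{lem:reduce}(c) completes the proof of part 2.

\subsection{Multistability when the condition fails}

Now assume $g>0$. The two factors of $(\rho_+-1)(1-\rho_-)$ cannot both be negative,
so $0<\rho_-<1<\rho_+$.

Formulas \eqref{eq:lambda} and \eqref{eq:reduced} define $J$ and $F$ for any
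nonnegative $W$ and $\alpha_k$, even if $W$ is reducible. We call such data a
\emph{trap} if there are $v\gg0$ and $q\in(0,1)^n$ with
\begin{equation}\label{eq:trap}
Jv\ll0\qquad\text{and}\qquad F(q)\gg0 .
\end{equation}
In a trap, small outbreaks die out and outbreaks above $q$ persist. The inequalities
\eqref{eq:trap} survive small changes of $W$ and $\alpha_k$. We will find $q$ from the
expansion
\begin{equation}\label{eq:second}
F(\epsilon v+\epsilon^2z)=\epsilon^2\big(Jz+Q(v)\big)+O(\epsilon^3),
\qquad\text{valid when }Jv=0 .
\end{equation}

The square in \eqref{eq:R} suggests the construction. It vanishes on links with
$y_j=\rho_jy_k$, so we arrange the populations on a long geometric ladder in which
most links nearly have this ratio.

\begin{lemma}\label{lem:ladder}
If $g>0$, there is a trap with $d_k=1$, $\alpha_k=\alpha$ and $x_k\in\{x_-,x_+\}$ for
all $k$, in which both values of $x_k$ occur.
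\end{lemma}

\begin{proof}
\textbf{Step 1: the weights.} Below, $\sigma$ ranges over $\{+,-\}$. For
$u=(u_+,u_-)\in[1,\rho_+^2)\times(\rho_-^2,1]$ let
\[
\omega_+(u)=\frac{u_--\rho_-^2}{(u_--\rho_-^2)+(\rho_+^2-u_+)},\qquad
\omega_-(u)=1-\omega_+(u).
\]
Both weights are positive, and
\begin{equation}\label{eq:balance}
\sum_\sigma\omega_\sigma(u)\,(u_\sigma-\rho_\sigma^2)=0 .
\end{equation}
Define the continuous functions
\[
B(u)=\sum_\sigma\omega_\sigma(u)\,u_\sigma(u_\sigma-1),\qquad
E(u)=\sum_\sigma\omega_\sigma(u)\,u_\sigma(\gamma_\sigma-1).
\]
At $u=(\rho_+,\rho_-)$, equation \eqref{eq:balance} gives $B=0$. By
\eqref{eq:identity} we have $\gamma_\sigma-1=2\mu(\rho_\sigma-1)+g$, so at the same
point
\[
E=2\mu B+g\sum_\sigma\omega_\sigma\rho_\sigma>0 .
\]
Moreover $B(\rho_+,1)>0>B(1,\rho_-)$. Hence we can fix $K>0$ so large that
\begin{equation}\label{eq:three}
\begin{aligned}
E(b_+,1)+KB(b_+,1)&>0,\\
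E(1,b_-)-KB(1,b_-)&>0,\\
E(b_+,b_-)-K|B(b_+,b_-)|&>0
\end{aligned}
\end{equation}
hold at $(b_+,b_-)=(\rho_+,\rho_-)$, and so in a neighborhood of that point. For
$\theta>1$ close enough to $1$, this neighborhood contains a point
$(b_+,b_-)=(\theta^{h_+},\theta^{-h_-})$ with positive integers $h_\pm$. Fix such a
point, and let $h=\max\{h_+,h_-\}$.

\textbf{Step 2: the ladder.} For $N\ge2h$, take populations $(l,\sigma)$ with
$0\le l\le N$, where $(l,\sigma)$ has defender fraction $x_\sigma$. Let $l_+=l+h_+$ if
this is at most $N$, and $l_+=l$ otherwise. Let $l_-=l-h_-$ if this is at least $0$, and
$l_-=l$ otherwise. Then
\[
u(l)\triangleq(\theta^{l_+-l},\theta^{l_--l})=
\begin{cases}
(b_+,1),& l<h_-,\\
(1,b_-),& l>N-h_+,\\
(b_+,b_-),&\text{otherwise.}
\end{cases}
\]
The row of $W$ for either population of level $l$ has weight $\omega_+(u(l))$ on
$(l_+,+)$, weight $\omega_-(u(l))$ on $(l_-,-)$, and zeros elsewhere. For $k$ at level
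$l$, put
\[
v_k=\theta^l,\qquad z_k=c_l\theta^{2l},\qquad c_l=K(1-2l/N).
\]
Abbreviate $u=u(l)$ and $\omega_\sigma=\omega_\sigma(u)$. By \eqref{eq:balance},
$(Jv)_k=\theta^l\sum_\sigma\omega_\sigma(u_\sigma-\rho_\sigma^2)=0$, and
\begin{align*}
\theta^{-2l}\big(Jz+Q(v)\big)_k
&=\sum_\sigma\omega_\sigma\big(c_{l_\sigma}u_\sigma^2-c_l\rho_\sigma^2\big)+E(u)\\
&=c_lB(u)+E(u)+\sum_\sigma\omega_\sigma u_\sigma^2(c_{l_\sigma}-c_l).
\end{align*}
The last sum has absolute value at most $2Khb_+^2/N$. We always have $|c_l|\le K$.
Also $|c_l-K|\le2Kh/N$ if $l<h_-$, and $|c_l+K|\le2Kh/N$ if $l>N-h_+$. So
\eqref{eq:three} gives $Jz+Q(v)\gg0$ for large $N$. Fix such an $N$. By
\eqref{eq:second}, the point $q=\epsilon v+\epsilon^2z$ lies in $(0,1)^n$ and
satisfies $F(q)\gg0$ for small $\epsilon>0$.

\textbf{Step 3: moving below the threshold.} In each row, move a weight
$\epsilon'>0$ from $(l_-,-)$ to $(l_+,+)$. Then
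\[
(Jv)_k=\epsilon'\theta^l\big[(u_+-\rho_+^2)-(u_--\rho_-^2)\big]<0 .
\]
For small $\epsilon'$ the weights stay nonnegative and $F(q)\gg0$ still holds.
\end{proof}

The next lemma lets us exclude degenerate equilibria.

\begin{lemma}\label{lem:generic}
Let $g>0$. Fix $\alpha_k=\alpha$ and $x_k\in\{x_-,x_+\}$, with both values occurring.
For almost every row-stochastic matrix $W$ with positive entries, $DF(p)$ is
invertible at every zero $p\in(0,1)^n$ of $F$.
\end{lemma}

\begin{proof}
The parametric transversality theorem \cite[Chapter 2, \S3]{gp} states that if $0$ is
a regular value of a smooth map $(W,p)\mapsto F$, then $0$ is a regular value of
$p\mapsto F$ for almost every $W$. We verify its hypothesis.

Let $F(p)=0$ with $p\in(0,1)^n$, and let $M=\max_jp_j$. Since $\phi_+(0)<0$ and
$\phi_+(1)<0$, we have $\phi_+<0$ on $[0,1]$. All weights are positive, so
\eqref{eq:max} forces $\phi_-(M)>0$. As $\phi_-(0)>0$, we get $\phi_->0$ on $[0,M]$.
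Hence $f_{kk}=p_k\phi_k(p_k)\ne0$ for every $k$. But $\sum_jw_{kj}f_{kj}=0$, so
$f_{kj}\ne f_{kk}$ for some $j$. Moving weight from $w_{kk}$ to $w_{kj}$ changes $F_k$
at a nonzero rate and changes no other component of $F$. The derivative with respect
to $W$ is therefore surjective.
\end{proof}

\begin{proof}[Proof of parts 3 and 4 of Theorem~\ref{thm:main}]
Take the trap of Lemma~\ref{lem:ladder}, and let $n_0$ be its size. Since $Jv\ll0$, a
small positive multiple $q'$ of $v$ satisfies $q'\ll q$ and $F(q')\ll0$. Form $m$
disjoint copies of the trap. For $S\subseteq\{1,\dots,m\}$ define a box
$[\underline p^S,\overline p^S]$ as the product of $[q,\one]$ over the copies in $S$
and $[0,q']$ over the other copies. These $2^m$ boxes are pairwise disjoint.

For part 4, add one population with defender fraction $x_-$, recovery rate $\alpha$ and
a self-weight of $1$. Give it the interval $[q_0,1]$ in every box, where $q_0\in(0,1)$
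satisfies $\phi_-(q_0)>0$. Its diagonal entry in $J$ is $1-\rho_-^2>0$.

Replace the resulting block-diagonal matrix by a nearby positive row-stochastic matrix
that satisfies the conclusion of Lemma~\ref{lem:generic}. This gives a normalized
network. If the change is small enough, Fact~\ref{fact:pf} gives $\lambda<0$ in part 3
and $\lambda>0$ in part 4. Moreover $F(\overline p^S)\ll0$ and
$F(\underline p^S)\ge0$ for all $S$, because strict inequalities persist and
$F_k(p)\ge0$ whenever $p_k=0$.

By Fact~\ref{fact:mono}, the solution from $\overline p^S$ decreases to an equilibrium
$p^S$ with $\underline p^S\le p^S\ll\overline p^S$. These equilibria are distinct. They
are nonzero, except possibly for $S=\emptyset$ in part 3, which we discard.

Suppose that $s(DF(p^S))>0$, with eigenvector $\zeta\gg0$. For small $\epsilon>0$ we
then have $p^S+\epsilon\zeta\le\overline p^S$ and $F(p^S+\epsilon\zeta)\gg0$. The
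solution from $\overline p^S$ would stay above $p^S+\epsilon\zeta$, which is
impossible. Hence $s(DF(p^S))\le0$. This number is an eigenvalue of an invertible
matrix, so it is negative. Lemma~\ref{lem:reduce}(c) completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal investments in active defense}\label{sec:invest}

On a network, an operator must decide where to install defenders. Fix $W$ and recovery
rates $\alpha_k\ge\alpha d_k$, and let $c(x)$ be a convex cost of the placement
$x\in[x_-,x_+]^n$. The operator seeks the cheapest placement for which the IFE is GAS.
By part 3 of Theorem~\ref{thm:main}, requiring $\lambda<0$ is not enough in general.
Under \eqref{eq:star} the spectral test is exact, and the geometric-programming method
of Preciado et al.\ \cite{preciado} applies.

\begin{corollary}
Assume \eqref{eq:star}. A placement $x\in[x_-,x_+]^n$ makes the IFE GAS if and only if
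there is $\xi\in\mathbb R^n$ with
\begin{equation}\label{eq:program}
\beta\sum_jw_{kj}\exp(\xi_j-\xi_k)\le\alpha_k+\beta_a\sum_jw_{kj}x_j,
\qquad k=1,\dots,n .
\end{equation}
Hence minimizing $c(x)$ subject to eradication from every initial state is a convex
program in $(x,\xi)$.
\end{corollary}

\begin{proof}
With $v_k=\exp(\xi_k)$, condition \eqref{eq:program} says $Jv\le0$. By
Fact~\ref{fact:pf}, such a $v\gg0$ exists if and only if $\lambda\le0$. Now apply part
1 of Theorem~\ref{thm:main}. The left side of \eqref{eq:program} is convex in $\xi$,
and the right side is affine in $x$.
\end{proof}

\begin{example}
Assume \eqref{eq:star}. Let $W$ be doubly stochastic, $\alpha_k=\alpha$ and
$c(x)=\sum_kx_k$, and suppose that $\bar x=(\beta-\alpha)/\beta_a$ lies in
$[x_-,x_+]$. Summing \eqref{eq:program} over $k$ and using $\exp(\tau)\ge1+\tau$ gives
$c(x)\ge n\bar x$. The uniform placement $x=\bar x\one$, with $\xi=0$, attains this
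bound and is therefore optimal.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A-SIS dynamics on undirected graphs}\label{sec:undirected}

The ladder of Lemma~\ref{lem:ladder} is weighted and directed. We now consider
ordinary graphs. Let $W$ be the adjacency matrix of a connected undirected simple
graph with at least two vertices, and let $\alpha_k=\alpha$ for all $k$. If the
maximum degree is $\Delta$ and $x\in[x_-,x_+]^n$, this network belongs to
$\Net(\alpha/\Delta,x_-,x_+)$. So \eqref{eq:star}, with $\alpha/\Delta$ in place of
$\alpha$, is sufficient for the threshold law. When the degree is unrestricted, the
exact condition is as follows.

\begin{theorem}\label{thm:undirected}
Fix $\beta,\beta_a,\alpha>0$ and $0\le x_-\le x_+\le1$. The conclusions of parts 1
and 2 of Theorem~\ref{thm:main} hold for all connected undirected simple graphs with
$n\ge2$ and $\alpha_k=\alpha$, and all $x\in[x_-,x_+]^n$, if and only if
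$\beta\notin(\beta_ax_-,\beta_ax_+)$. If $\beta$ lies in this interval, some such
graph with $x\in\{x_-,x_+\}^n$ has $\lambda<0$ and an endemic equilibrium.
\end{theorem}

\begin{proof}
Again take $\beta=1$. Suppose first that $\gamma_-\ge1$ or $\gamma_+\le1$. We claim that
\eqref{eq:star} holds for every value of $\alpha>0$. Its left side is nonpositive
unless $\rho_-<1<\rho_+$. In that case $\gamma_-<1$, so $\gamma_+\le1$, and the left
side is at most $\rho_+-1\le\sqrt{1+\alpha}-1\le\alpha$. Thus
Theorem~\ref{thm:main} applies with $\alpha/\Delta$ for every $\Delta$.

Now suppose that $\gamma_-<1<\gamma_+$. Choose $\tau\in(1,\gamma_+)$ with
$\gamma_-\tau^2<1$. Consider two populations $+$ and $-$, with defender fractions
$x_+$ and $x_-$, recovery rates zero, and positive weights
\[
w_{+-}=w_{-+}=1,\qquad w_{++}=\frac{1-\gamma_-\tau}{(\gamma_+-1)\tau},\qquad
w_{--}=\frac{\gamma_+-\tau}{1-\gamma_-}.
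\]
Here $(Jv)_k=\sum_jw_{kj}(v_j-\gamma_jv_k)$. For $v=(v_+,v_-)=(\tau,1)$ we get
\[
Jv=0,\qquad Q(v)=(\tau-1)\,(-\gamma_-\tau,\ \gamma_+),\qquad
v^\top Q(v)=(\tau-1)(\gamma_+-\gamma_-\tau^2)>0 .
\]
The matrix $J$ is symmetric and nonzero, so its range is the orthogonal complement of
$v$. Hence there is a $z$ for which $Jz+Q(v)$ is a positive multiple of $v$. By
\eqref{eq:second}, $F(q)\gg0$ for some $q\in(0,1)^2$. Raising $w_{++}$ and lowering
$w_{--}$ slightly gives $Jv\ll0$. We obtain a trap, and may take its weights to be
positive rationals.

It remains a trap when both recovery rates are set to $\alpha/\Lambda$, for a large
integer $\Lambda$. Choose $\Lambda$ so that $\Lambda w_{++}$ and $\Lambda w_{--}$ are
even integers. Multiplying the weights and recovery rates by $\Lambda$ multiplies $J$
and $F$ by $\Lambda$. This yields a trap with integer weights
$\Lambda w_{\sigma\sigma'}$ and recovery rate $\alpha$.

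Let $N$ exceed all these weights, and take the vertex set $\mathbb Z_N\times\{+,-\}$.
Join $(l,\sigma)$ to $(l\pm j,\sigma)$ for $1\le j\le\Lambda w_{\sigma\sigma}/2$, and
join $(l,+)$ to $(l+j,-)$ for $0\le j<\Lambda$. This graph is simple and connected, and
each vertex of type $\sigma$ has exactly $\Lambda w_{\sigma\sigma'}$ neighbors of type
$\sigma'$. Assign $x_\sigma$, $v_\sigma$ and $q_\sigma$ to every vertex of type
$\sigma$. Then \eqref{eq:trap} holds on the graph. So $\lambda<0$ by
Fact~\ref{fact:pf}, and the solution from $q$ increases to an endemic equilibrium by
Fact~\ref{fact:mono}.
\end{proof}

In particular, suppose that each vertex is a single device, either active or reactive.
Then the threshold law holds on all such graphs, for all choices of the active set,
exactly when $\beta_a\le\beta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Condition \eqref{eq:star} marks the exact range of parameters in which the A-SIS
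threshold theorem extends to every network in $\Net(\alpha,x_-,x_+)$. Within this
range, one eigenvalue determines the long-run behavior, and eradication can be planned
by convex optimization. Outside it, strong and unevenly placed defenders can repel
small outbreaks while leaving many stable endemic states. We also found the exact
condition for undirected simple graphs of unrestricted degree. For undirected graphs
with a fixed degree bound we have proved only a sufficient condition, and the exact
one remains to be determined.

\end{document}
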